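# Two-sided inference for value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided tests for a value function take their critical values from the absolute value of a supremum over estimated near-maximizers. This functional is not convex, and it can decrease when the set grows, so the usual arguments for size control fail. We prove a Gaussian inequality that replaces them. Let $G$ be a tight centered Gaussian process with unit variances and arbitrary correlations. For every bounded mean $\mu$ and every monotone functional $\Gamma$, the interval $[\Gamma(\mu+G-c),\Gamma(\mu+G+c)]$ covers $\Gamma(\mu)$ with probability at least $P\{|\sup G|\le c\}$. The bound is attained, and it improves on the usual $P\{\sup|G|\le c\}$. We then study the tests of Firpo, Galvao and Parker at levels $\alpha<1/2$, assuming a Gaussian limit and a consistent bootstrap and letting the objective drift arbitrarily. The studentized Kolmogorov–Smirnov band covers each monotone functional of the value function with asymptotic probability at least $1-\alpha$. The studentized tests have asymptotic size $\alpha$ when the value function is estimated independently at finitely many arguments. In general, under a nondegeneracy condition, the worst-case size of the Kolmogorov–Smirnov test is exactly $2\alpha$, with or without studentization. That of the unstudentized Cramér–von Mises test is one.

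**Keywords:** value function, Gaussian comparison inequality, least favorable configuration, bootstrap, uniform size control

**JEL codes:** C12, C14

## 1 Introduction

A value function records the best attainable level of an objective at each value of a second argument. Bounds on the distribution of treatment effects, intersection bounds and the welfare of an optimal policy all have this form. Firpo, Galvao and Parker (2023), henceforth FGP, test hypotheses about value functions with Kolmogorov–Smirnov and Cramér–von Mises statistics. Following Fang and Santos (2019), they compute critical values by maximizing a bootstrap process over an estimated set of near-maximizers. In effect, options that the data cannot separate are treated as tied.

This is safe for a test that rejects for large values, because a tie can only raise a maximum. Monotonicity or convexity of this kind underlies the size results of Chernozhukov, Lee and Rosen (2013), Fang and Santos (2019) and Hong and Li (2018). In a two-sided test, a tie lengthens the upper tail but shortens the lower one. FGP justify their two-sided tests at a fixed null distribution and leave their size unresolved. We ask whether ties are least favorable *in distribution*, although they are not least favorable path by path.

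For a single supremum with equal variances, they are. If $G$ is a centered Gaussian process with unit variances and $\mu$ is bounded, then
$$
\big|\sup(\mu+G)-\sup\mu\big|\ \le_{st}\ |\sup G|, \tag{1}
$$
whatever the correlations. The supremum on the left may be replaced by any monotone, translation equivariant functional, such as a maximin value, an order statistic or the value of a zero-sum game. It follows that a quantile of $|\sup G|$ gives a valid two-sided interval for *every* monotone functional of $\mu$, continuous or not. The standard route to such intervals projects the sup-$t$ band (see Montiel Olea and Plagborg-Møller, 2019) and uses the larger quantile of $\sup|G|$.

For independent coordinates, (1) goes back to Saxena and Tong (1969). Alam, Saxena and Tong (1973) treat other ranked parameters of independent populations, and Chen, Li and Wen (2008) treat the largest of equicorrelated means. We know of no earlier result for general correlations. Slepian's inequality and the recent comparison of Mulgund (2026) concern one tail of a maximum as the correlations change. Namkoong (2026) builds two-sided intervals for optimal values from a different statistic, the distance to a cone.

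Our proof counts crossings along a random ellipse. It combines the rotation device in Pisier (1986) with the reasoning behind Rice's formula (Azaïs and Wschebor, 2009). It also gives an exact formula for the law of $|\sup G|$ in terms of a random convex set in the plane. For independent coordinates an equivalent formula is due to Kabluchko and Zaporozhets (2020), and it suggested the general one. The idea of applying the same count to curves that are not support functions comes from the index formula for plane hedgehogs (Martinez-Maure, 2000).

We apply these results along drifting sequences of distributions, as in Andrews and Guggenberger (2010), assuming a Gaussian limit and a consistent bootstrap. After studentization, the FGP band is valid for each monotone functional of the value function. It is valid for the whole function when there are finitely many arguments with independent estimates. We show by converses that neither equal variances nor independence can be dropped. In general the Kolmogorov–Smirnov test can have size up to $2\alpha$, and no more if the limit is nondegenerate. The unstudentized Cramér–von Mises test can have size arbitrarily close to one. Undercoverage occurs even for dependency bounds, the leading example in FGP.

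Section 2 describes the model. Section 3 states the Gaussian results and Section 4 applies them to inference. Section 5 concludes. Proofs are in the appendix.

### Notation

The space $\ell^\infty(S)$ of bounded functions on $S$ carries the uniform norm. A *Gaussian process* is a tight centered Gaussian element of this space. It is *standardized* if all its variances are one. A functional $\Gamma$ is *monotone* if $g\le g'$ implies $\Gamma(g)\le\Gamma(g')$. It is *translation equivariant* if $\Gamma(g+t)=\Gamma(g)+t$ for constants $t$. We write $\le_{st}$ for first-order stochastic order and $\rightsquigarrow$ for weak convergence. The standard normal variable $\xi$ has density $\varphi$, distribution function $\Phi$ and quantiles $z_\tau$. Where measurability is in doubt, rejection probabilities are outer and coverage probabilities are inner.

## 2 The model

Let $A:X\rightrightarrows U$ have nonempty values and graph $\operatorname{gr}A$. The value function of $f\in\ell^\infty(\operatorname{gr}A)$ is
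$$
\psi(f)(x)=\sup_{u\in A(x)}f(u,x).
$$
At sample size $n$ the data have law $P_n$, the objective is $f_n$, and the value function is $v_n=\psi(f_n)$. We have an estimator $\hat f_n$ with rate $r_n\to\infty$, and a weight function $\hat s_n$ bounded away from zero and infinity. Evaluated at the true value function, the two-sided statistic is
$$
T_n=r_n\big\|\psi\big((\hat f_n-v_n)/\hat s_n\big)\big\|_p .
$$
For $p=\infty$ the norm is the supremum over $X$. For $1\le p<\infty$ we take $X$ finite and use the $L_p$ norm of a probability measure with full support. When $\hat s_n\equiv1$, these are the statistics $\lambda_1$ and $\lambda_3$ of FGP.

**Example 1 (Dependency bounds).** Let $F_1,F_2$ be distribution functions on $[0,1]$, and let $X=[x_0,x_1]$ with $1<x_0<x_1<2$. The sharp lower bound on the distribution function of a sum with these marginals is $\psi(f)$, where
$$
f(u,x)=F_1(u)+F_2(x-u)-1,\qquad A(x)=[x-1,1].
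$$
We estimate $f$ by the empirical distribution functions of two independent samples of size $n$.

**Example 2 (Optimal policies in subgroups).** Let $X$ be a finite set of separately sampled subgroups, and let $f(u,x)$ be the welfare of policy $u$ in subgroup $x$. Estimates are independent across $x$. They may be strongly correlated across $u$, since all policies are evaluated on the same data.

**Example 3 (Response surfaces).** In a normal linear model, let $f(u)=\mathbf b(u)^\top\beta$, with $\|\mathbf b(u)\|$ bounded away from zero and infinity. The maximum of $f$, its maximin value over two groups of factors, and the volume of $\{f\ge0\}$ are monotone functionals of $f$.

## 3 Comparison properties

We first study the Gaussian problem without reference to sample data.

### 3.1 The absolute value of a supremum

**Theorem 3.1.** *Let $G$ be a standardized Gaussian process on $S$. Let $\ell:\ell^\infty(S)\to\mathbb R$ be monotone and translation equivariant. For all $\mu\in\ell^\infty(S)$ and $b\ge c>0$,*
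$$
P\{-b\le\ell(\mu+G)-\ell(\mu)\le c\}\ \ge\ P\{-b\le\sup\nolimits_SG\le c\}. \tag{2}
$$
*In particular, if $S_0\subseteq S$ is nonempty and $\sup_{S_0}\mu=0$, then*
$$
\big|\sup\nolimits_{S_0}(\mu+G)\big|\le_{st}\big|\sup\nolimits_SG\big|. \tag{3}
$$

Thus $|\sup_SG|$ increases stochastically with $S$. The condition on the variances is needed. For a centered Gaussian pair, $\max(G_1,G_2)$ and $-\min(G_1,G_2)$ have the same law, which gives
$$
P\{|\max(G_1,G_2)|\le c\}=\tfrac12P\{|G_1|\le c\}+\tfrac12P\{|G_2|\le c\}. \tag{4}
$$
Adding a second option with smaller variance therefore makes the absolute maximum stochastically smaller.

The condition $b\ge c$ is also needed. For two independent coordinates and $\ell(g)=g_1$, the right side of (2) equals the left side times $\Phi(c)+\Phi(-b)$. This factor exceeds one when $b<c$.

The next result identifies the least favorable law.

**Theorem 3.2.** *Let $G$ be a standardized Gaussian process on $S$, and let $G'$ be an independent copy. Let $K\subset\mathbb R^2$ be the closed convex hull of $\{(G(t),G'(t)):t\in S\}$. For $c>0$,*
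$$
P\{|\sup G|\le c\}=\int_{-c}^{c}\varphi(y)\,P\big\{(\sqrt{c^2-y^2},0)\notin K\big\}\,dy. \tag{5}
$$
*Consequently $\sup G$ has no atoms, and for $0\le c<c'$,*
$$
P\{c<|\sup G|\le c'\}\le P\{\xi^2\le c'^2-c^2\}. \tag{6}
$$

Formula (5) explains the monotonicity in $S$: more options give a larger hull. With two options the hull is a segment, so the absolute maximum has the law of $|\xi|$, in agreement with (4).

### 3.2 Monotone functionals

**Corollary 3.3.** *Let $G$ be a standardized Gaussian process on $S$, and let $\Gamma:\ell^\infty(S)\to[-\infty,\infty]$ be monotone. For all $\mu\in\ell^\infty(S)$ and $c>0$,*
$$
P\{\Gamma(\mu+G-c)\le\Gamma(\mu)\le\Gamma(\mu+G+c)\}\ \ge\ P\{|\sup G|\le c\}.
$$
*Equality holds when $\Gamma$ is the supremum and $\mu$ is constant.*

The $(1-\alpha)$-quantile of $|\sup G|$ is therefore the smallest constant that gives coverage $1-\alpha$ for every monotone functional and every mean. For ten independent coordinates and $\alpha=0.05$ it is $2.57$, whereas the sup-$t$ constant is $2.80$. The guarantee holds for each functional chosen in advance, not for all of them at once.

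Unequal variances cause no difficulty here. If $\hat f=f+sG$ with $s$ positive and bounded, the corollary applied to $g\mapsto\Gamma(f+sg)$ covers the interval $[\Gamma(\hat f-cs),\Gamma(\hat f+cs)]$.

**Example 3 (Response surfaces continued).** Let $\hat f$ be the least squares fit and $\mathrm{se}$ its usual standard error. Let $c$ be the $(1-\alpha)$-quantile of the pivot $|\sup_u(\hat f-f)/\mathrm{se}|$. The variance estimate is independent of $\hat f$, so we may apply Corollary 3.3 conditionally on it. For each monotone $\Gamma$, the interval
$$
[\Gamma(\hat f-c\,\mathrm{se}),\ \Gamma(\hat f+c\,\mathrm{se})]
$$
then has finite-sample coverage at least $1-\alpha$. For the maximum, coverage equals $1-\alpha$ at $\beta=0$.

## 4 Inference

### 4.1 Resampling

Fix $0<\alpha<1/2$. For a set $S\subseteq\operatorname{gr}A$ with nonempty sections $S(x)$, put
$$
\lambda_S(h)=\Big\|\sup_{u\in S(\cdot)}h(u,\cdot)\Big\|_p .
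$$
The procedure of FGP, with weights added, is as follows.

1. Compute the near-maximizers $\hat S_n=\{(u,x):\hat f_n(u,x)\ge\psi(\hat f_n)(x)-a_n\}$.
2. Given a bootstrap version $\mathbb G_n^*$ of $r_n(\hat f_n-f_n)$, let $\hat c_n$ be the conditional $(1-\alpha)$-quantile of $\lambda_{\hat S_n}(\mathbb G_n^*/\hat s_n)$.
3. Reject if $T_n>\hat c_n$.

For $p=\infty$, the test accepts exactly when $v_n$ lies between
$$
\underline v_n=\psi(\hat f_n-\hat c_n\hat s_n/r_n)\quad\text{and}\quad\overline v_n=\psi(\hat f_n+\hat c_n\hat s_n/r_n).
$$

We make the following assumptions.

**A1.** Under $P_n$, $r_n(\hat f_n-f_n)\rightsquigarrow\mathbb G$, a Gaussian process on $\operatorname{gr}A$.

**A2.** Continuous functions of $\mathbb G_n^*$ are measurable given the data, and $\sup_H|E^*H(\mathbb G_n^*)-EH(\mathbb G)|\to0$ in probability. Here $E^*$ is conditional on the data, and $H$ ranges over 1-Lipschitz functionals bounded by one.

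**A3.** $a_n\to0$, $r_na_n\to\infty$, and $\|\hat s_n-s\|_\infty\to0$ in probability, where $s$ is nonrandom and bounded away from zero and infinity.

Nothing is assumed about the sequence $f_n$. Our bounds therefore hold uniformly over any class of distributions in which every sequence has a subsequence satisfying the relevant hypotheses.

Write $G=\mathbb G/s$. The procedure is *studentized* when $G$ is standardized. The *asymptotic size* $\mathrm{Sz}_p(G)$ is the supremum of $\limsup_nP_n\{T_n>\hat c_n\}$ over all sequences that satisfy A1–A3 with this $G$.

### 4.2 Size control

The first result allows any set $X$ and any dependence across its points.

**Theorem 4.1.** *Suppose that A1–A3 hold, $p=\infty$, and $G$ is standardized. For any nonrandom sequence of monotone functionals $\Gamma_n$ on $\ell^\infty(X)$,*
$$
\liminf_{n\to\infty}P_n\{\Gamma_n(\underline v_n)\le\Gamma_n(v_n)\le\Gamma_n(\overline v_n)\}\ge1-\alpha .
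$$

The band thus gives a valid interval for the value at a point, for an average or quantile of the value function, and for the minimax value $\inf_xv_n(x)$. No differentiability of these functionals is used. The second result concerns the whole value function.

**Theorem 4.2.** *Suppose that $X$ is finite, the processes $G(\cdot,x)$ are independent, and $\operatorname{Var}G(u,x)$ is positive and does not depend on $u$. Then $\mathrm{Sz}_p(G)=\alpha$ for every $1\le p\le\infty$.*

Both conditions are necessary already in the smallest cases.

**Theorem 4.3.** *Suppose that all variances of $G$ are positive.*

1. *If $X$ is a single point and $\operatorname{Var}G(u,x)$ depends on $u$, then $\mathrm{Sz}_p(G)>\alpha$.*
2. *Let $X=\{x,x'\}$. Suppose that at each point the variance does not depend on $u$, and that there are two options whose difference has positive variance. If all covariances between $G(\cdot,x)$ and $G(\cdot,x')$ are nonnegative and some are positive, then $\mathrm{Sz}_\infty(G)>\alpha$.*

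**Example 2 (Optimal policies continued).** Under A1–A3 the studentized tests have asymptotic size $\alpha$, whatever the correlations among policies and the gaps between them.

It matters that near-maximizers are treated as exact ties. Take one subgroup and two policies with independent standardized limits. Suppose that the critical value is instead computed from the numerical derivative
$$
|\psi(\hat f_n+\epsilon_n\mathbb G_n^*)-\psi(\hat f_n)|/\epsilon_n,\qquad r_n\epsilon_n\to\infty,
$$
as in Hong and Li (2018). If the true gap is $\delta\epsilon_n$ with $\delta>0$, the statistic tends to $|G_1|$ and the reference law tends to that of $|\max(G_1,G_2-\delta)|$. The latter has distribution function
$$
\Phi(c)\Phi(c+\delta)-\Phi(-c)\Phi(\delta-c).
$$
This equals $P\{|\xi|\le c\}$ at $\delta=0$ and at $\delta=\infty$. Its derivative in $\delta$ has the sign of $\Phi(c)e^{-2c\delta}-\Phi(-c)$, so it is strictly larger in between. The critical value is then too small and that test over-rejects.

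### 4.3 Worst-case size

**Theorem 4.4.**

1. *If $\inf_u\operatorname{Var}G(u,x)>0$ for some $x$, then $\mathrm{Sz}_\infty(G)\le2\alpha$.*
2. *The supremum of $\mathrm{Sz}_\infty(G)$ over standardized $G$ on finite sets is $2\alpha$. So is the supremum over $G$ with positive variances, one argument $x$ and two options.*
3. *Fix $p<\infty$ and $\sigma_1>\sigma_2>0$. Let $X$ have $k$ equally weighted points, let $A(x)=\{1,2\}$, and let the $G(u,x)$ be independent $N(0,\sigma_u^2)$. Then $\mathrm{Sz}_p(G)\to1$ as $k\to\infty$.*

Under the condition in part 1, running the Kolmogorov–Smirnov test at level $\alpha/2$ controls size at $\alpha$, and no milder adjustment works in general. No fixed adjustment of the level repairs the unstudentized Cramér–von Mises test.

The failure is not confined to models in which the objective can be chosen freely.

**Proposition 4.5.** *In Example 1, use $p=\infty$, the nonparametric bootstrap and $a_n$ as in A3. Let $\hat s_n$ be either one or the plug-in estimate of the standard deviation of $\sqrt n\hat f_n$. There are marginals with smooth densities, converging uniformly to the uniform density, along which $\liminf_nP_n\{T_n>\hat c_n\}>\alpha$.*

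These results do not contradict FGP, who claim uniform size control only for one-sided tests.

## 5 Conclusion

For a standardized Gaussian process, the maximum at a complete tie has the stochastically largest absolute estimation error among monotone, translation equivariant functionals. Under A1–A3, this validates the studentized band for each monotone functional of a value function. It also validates the studentized tests for finitely many independently estimated arguments. For the whole value function under general dependence, the coverage guarantee is $1-2\alpha$ and cannot be improved. We have not determined the worst-case size of the studentized Cramér–von Mises test under dependence.

## Appendix: Proofs

We use three standard facts.

- If $g$ is locally Lipschitz on an open set $O\subseteq\mathbb R$ and $w\ge0$ is Borel, then $\int w(r)\,\#\{g=r\}\,dr=\int_Ow(g)|g'|$. This is the area formula (Evans and Gariepy, 1992).
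- A Gaussian process has almost surely uniformly continuous paths for a totally bounded semimetric (van der Vaart and Wellner, 1996, Example 1.5.10).
- The law of a Gaussian process is log-concave, and its support is a linear subspace (Bogachev, 1998). In particular, balls about zero have positive probability.

### A.1 Gaussian results

Let $Z,Z'$ be independent standard normal vectors in $\mathbb R^d$, and put $Z_\theta=Z\cos\theta+Z'\sin\theta$. For $F:\mathbb R^d\to\mathbb R$ define
$$
N_F(r)=\#\{\theta\in[0,2\pi):F(Z_\theta)=r\cos\theta\},\qquad L_F(t)=\#\{\theta\in[0,2\pi):F(Z_\theta)=t\}.
$$
Fix $c>0$ and let
$$
w(r)=\frac{|r|\,\varphi(\sqrt{c^2-r^2})}{\sqrt{c^2-r^2}}\,1\{|r|<c\},\qquad\text{so that }\int w=P\{|\xi|<c\}.
$$

**Lemma A.1.** *If $F$ is 1-Lipschitz for the Euclidean norm and $B\subseteq\mathbb R$ is Borel, then*
$$
E\int w(r)N_F(r)\,dr\le2P\{|F(Z)|<c\},\qquad E\int_BL_F(t)\,dt\le2\sqrt{2\pi}\,P\{F(Z)\in B\}.
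$$
*Both are equalities if $\|\nabla F\|=1$ almost everywhere.*

*Proof.* For each $\theta$, the vectors $Z_\theta$ and $\dot Z_\theta=-Z\sin\theta+Z'\cos\theta$ are independent and standard normal. Put $h(\theta)=F(Z_\theta)$. By the theorems of Rademacher and Fubini, almost surely $h'(\theta)=\langle\nabla F(Z_\theta),\dot Z_\theta\rangle$ for almost every $\theta$. Given $Z_\theta$, this variable has the law of $\tau\xi$, where $\tau=\|\nabla F(Z_\theta)\|\le1$. Since $E|\tau\xi+y|$ is convex and even in $\tau$,
$$
E|\tau\xi+y|\le\kappa(y):=E|\xi+y|. \tag{7}
$$
The area formula for $h$ gives the second assertion, because $2\pi\kappa(0)=2\sqrt{2\pi}$.

For the first, apply the area formula to $g=h/\cos\theta$ on $\{\cos\theta\ne0\}$. Here $g'=(h'+h\tan\theta)/\cos\theta$, so (7) gives
$$
E\int w(r)\,\#\{g=r\}\,dr\le EJ(F(Z)),\qquad J(m)=\int_0^{2\pi}w\Big(\frac m{\cos\theta}\Big)\frac{\kappa(m\tan\theta)}{|\cos\theta|}\,d\theta .
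$$
Clearly $J(m)=0$ if $m=0$ or $|m|\ge c$. Otherwise put $a=\sqrt{c^2-m^2}$. The integrand has period $\pi$. Substituting $y=m\tan\theta$, and then $y=a\sin\omega$, gives
$$
J(m)=2\int_{-a}^a\frac{\varphi(\sqrt{a^2-y^2})}{\sqrt{a^2-y^2}}\,\kappa(y)\,dy=2\int_{-\pi/2}^{\pi/2}\varphi(a\cos\omega)\,\kappa(a\sin\omega)\,d\omega .
$$
To evaluate this, integrate the standard normal density of the plane in the polar coordinates $(a,0)+\rho(\sin\omega,\cos\omega)$, with $\rho\in\mathbb R$:
$$
1=\int_{-\pi/2}^{\pi/2}\int_{\mathbb R}\varphi(a\cos\omega)\varphi(\rho+a\sin\omega)|\rho|\,d\rho\,d\omega=\int_{-\pi/2}^{\pi/2}\varphi(a\cos\omega)\,\kappa(a\sin\omega)\,d\omega .
$$
Hence $EJ(F(Z))=2P\{0<|F(Z)|<c\}$. The two angles with $\cos\theta=0$ contribute $2P\{F(Z)=0\}\int w\le2P\{F(Z)=0\}$. This proves the first assertion.

If $\|\nabla F\|=1$ almost everywhere, then (7) is an equality. Also $P\{F(Z)=0\}=0$, since the gradient vanishes almost everywhere on a level set. Both assertions are then equalities. ∎

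**Lemma A.2.** *Let $e_1,\dots,e_k\in\mathbb R^d$ be unit vectors and put $M(z)=\max_i\langle e_i,z\rangle$. Then (5) holds for $G_i=\langle e_i,Z\rangle$. If $F$ is 1-Lipschitz and $-M(-z)\le F(z)\le M(z)$ for all $z$, then for $b\ge c>0$,*
$$
P\{-b\le F(Z)\le c\}\ge P\{-b\le M(Z)\le c\}.
$$

*Proof.* Since $\|\nabla M\|=1$ almost everywhere, Lemma A.1 holds with equality for $M$. Let $K$ be the convex hull of the points $(\langle e_i,Z\rangle,\langle e_i,Z'\rangle)$. Its law is rotation invariant and its boundary has zero area. Hence $P\{(r,0)\in\partial K\}=0$ for almost every $r$, and we may ignore boundary points.

The function $\theta\mapsto M(Z_\theta)-r\cos\theta$ is the support function of $K-(r,0)$. If $(r,0)$ is interior to $K$, this function is positive. If $(r,0)\notin K$, the translated points lie in an open half-plane whose boundary contains the origin. The function is then negative on one open arc, zero at its two ends, and positive elsewhere. Thus
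$$
N_M(r)=2\cdot1\{(r,0)\notin K\}.
$$
Lemma A.1, rotation invariance and the substitution $y=\sqrt{c^2-r^2}$ now give (5).

If $(r,0)\notin K$, choose $\theta$ with $M(Z_\theta)<r\cos\theta$. Since $Z_{\theta+\pi}=-Z_\theta$,
$$
F(Z_\theta)<r\cos\theta,\qquad F(Z_{\theta+\pi})\ge-M(Z_\theta)>r\cos(\theta+\pi).
$$
By continuity there is a crossing on each of the two arcs joining these angles. So $N_F(r)\ge N_M(r)$ whenever $(r,0)\notin\partial K$, and Lemma A.1 yields
$$
P\{|F(Z)|<c\}\ge P\{|M(Z)|<c\}. \tag{8}
$$

Now let $t<0$. Each set $\{\theta:\langle e_i,Z_\theta\rangle\le t\}$ is empty or a closed arc of length less than $\pi$, and the inequality is strict in its interior. Their intersection has the same form, so $L_M(t)\le2$. If $t<\min_\theta M(Z_\theta)$, then $L_M(t)=0$. If $M(Z_\theta)<t$ for some $\theta$, then $F(Z_\theta)<t<0<F(Z_{\theta+\pi})$, so $L_F(t)\ge2$. Therefore $L_F\ge L_M$ almost everywhere on $(-\infty,0)$, and Lemma A.1 gives
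$$
P\{-b\le F(Z)\le-c\}\ge P\{-b\le M(Z)\le-c\}.
$$
Add this to (8), and note that $M(Z)$ has no atoms. ∎

*Proof of Theorems 3.1 and 3.2.* Partition $S$ into finitely many cells of diameter at most $\delta$. Define $G^\delta$ on each cell as the value of $G$ at a fixed point of that cell. Then $\|G^\delta-G\|_\infty\to0$ almost surely as $\delta\to0$. The values of $G^\delta$ can be represented as $\langle e_i,Z\rangle$ with unit vectors $e_i$.

Monotonicity and translation equivariance imply
$$
\inf(g-g')\le\ell(g)-\ell(g')\le\sup(g-g'). \tag{9}
$$
So $\ell(\mu+G^\delta)-\ell(\mu)$, as a function of $Z$, satisfies the hypotheses of Lemma A.2. Apply that lemma with $b+\epsilon$ and $c+\epsilon$, and let $\delta\to0$. The portmanteau theorem gives
$$
P\{-b-\epsilon\le\ell(\mu+G)-\ell(\mu)\le c+\epsilon\}\ge P\{-b-\epsilon<\sup G<c+\epsilon\}.
$$
Letting $\epsilon\to0$ proves (2). Taking $\ell=\sup_{S_0}$ and $b=c$ proves (3).

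The hulls formed from $G^\delta$ and $G'^\delta$ are convex subsets of $K$ that converge to it in Hausdorff distance. Their indicators therefore converge off $\partial K$, which can be ignored as before. By Lemma A.2 and dominated convergence, $P\{|\sup G^\delta|\le c\}$ tends to the right side of (5).

Write this limit as $\int\varpi(c^2-t)\chi(t)\,dt$. Here $\chi$ is the density of $\xi^2$, while $\varpi(y)=P\{(\sqrt y,0)\notin K\}$ for $y>0$ and $\varpi(y)=0$ otherwise. We have $0\le\varpi\le1$, and $\chi$ decreases on $(0,\infty)$. So raising $c^2$ by $\eta$ raises the limit by at most
$$
\int[\chi(t+\eta)-\chi(t)]_+\,dt=P\{\xi^2\le\eta\}.
$$
The limit is thus continuous and vanishes at $c=0$. This proves (5), (6) and the absence of atoms. ∎

*Proof of Corollary 3.3.* Define
$$
\ell(g)=\max\big\{\inf g,\ \inf\{t:\Gamma(\mu+g-t)\le\Gamma(\mu)\}\big\}. \tag{10}
$$
The inner set is an upper interval containing $\sup g$. So $\ell$ is finite, monotone and translation equivariant, and $\ell(0)=0$.

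If $\ell(g)<c$, then $\Gamma(\mu+g-c)\le\Gamma(\mu)$. If $\ell(g)>-c$, then either $g+c\ge0$ or $-c$ is outside the inner set. In both cases $\Gamma(\mu+g+c)\ge\Gamma(\mu)$. The interval therefore covers whenever $|\ell(G)|<c$. By Theorems 3.1 and 3.2,
$$
P\{|\ell(G)|<c\}\ge P\{|\sup G|<c\}=P\{|\sup G|\le c\}.
$$
The case of equality is immediate. ∎

### A.2 Size control

Subtracting $v_n$ from $f_n$ and $\hat f_n$, we may assume that $v_n=0$. Put
$$
G_n=r_n(\hat f_n-f_n)/s,\qquad\mu_n=r_nf_n/s,\qquad S_n=\{f_n\ge-a_n/2\}.
$$
Then $\sup_{S_n(x)}\mu_n=0$ for every $x$. Let $\Psi_n(g)(x)=\sup_{S_n(x)}(\mu_n+g)$, and let $q(S,\tau)$ be the $\tau$-quantile of $\lambda_S(G)$.

Weak convergence to a tight limit is uniform over bounded Lipschitz functionals (van der Vaart and Wellner, 1996, Section 1.12). Hence, for nonrandom 1-Lipschitz functionals $H_n$, numbers $t_n$ and $\epsilon>0$,
$$
P_n\{H_n(G_n)\ge t_n\}\le P\{H_n(G)>t_n-\epsilon\}+o(1). \tag{11}
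$$

**Lemma A.3.** *Under A1–A3, for each $0<\epsilon<\alpha$ the following hold with probability tending to one:*
$$
S_n\subseteq\hat S_n,\qquad\big|T_n-\|\Psi_n(G_n)\|_p\big|\le\epsilon,
$$
$$
q(\hat S_n,1-\alpha-\epsilon)-\epsilon\le\hat c_n\le q(\hat S_n,1-\alpha+\epsilon)+\epsilon .
$$

*Proof.* The inclusion holds when $\|\hat f_n-f_n\|_\infty\le a_n/4$.

Off $S_n$, the function $\mu_n$ tends to $-\infty$ uniformly, while $\|G_n\|_\infty=O_P(1)$. So $\psi(\mu_n+G_n)=\Psi_n(G_n)$ with probability tending to one, and this function is bounded by $\|G_n\|_\infty$.

If $\|\gamma-1\|_\infty\le\zeta<1$, then $|\sup(\gamma g)-\sup g|\le\zeta|\sup g|$ for every bounded $g$. This holds because the maps $y\mapsto y\pm\zeta|y|$ are continuous and increasing. Replacing $\hat s_n$ by $s$ therefore changes $T_n$ and $\hat c_n$ by factors $1+o_P(1)$. This proves the second claim.

For the third, apply A2 to piecewise linear approximations of $1\{\lambda_S(\cdot/s)\le t\}$. Their Lipschitz constants do not depend on $S$ or $t$. With probability tending to one, for all $S$ and $t$,
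$$
P\{\lambda_S(G)\le t-\tfrac\epsilon2\}-\epsilon\le P^*\{\lambda_S(\mathbb G_n^*/s)\le t\}\le P\{\lambda_S(G)\le t+\tfrac\epsilon2\}+\epsilon .
$$
Take $S=\hat S_n$ and invert. The quantiles $q(S,\tau)$ are bounded by those of $\|G\|_\infty$, so the factor $1+o_P(1)$ costs at most another $\epsilon/2$. ∎

*Proof of Theorem 4.1.* Let $q_n$ be the $(1-\alpha-\epsilon)$-quantile of $|\sup_{S_n}G|$. It is bounded above uniformly in $n$ and $\epsilon$. By (3) it is at least the corresponding quantile of $|\xi|$, so $q_n>3\epsilon$ for small $\epsilon$. For every $S\supseteq S_n$, (3) also gives
$$
\lambda_S(G)\ge|\sup\nolimits_SG|\ge_{st}|\sup\nolimits_{S_n}G|.
$$
Put $c_n=q_n-2\epsilon$. By Lemma A.3 and A3, $\hat c_n\hat s_n\ge c_ns$ with probability tending to one.

Define a monotone functional on $\ell^\infty(S_n)$ by
$$
\tilde\Gamma_n(g)=\Gamma_n\Big(\sup_{u\in S_n(\cdot)}(f_n+sg/r_n)(u,\cdot)\Big).
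$$
Then $\tilde\Gamma_n(0)=\Gamma_n(v_n)$. As in Lemma A.3, with probability tending to one the points outside $S_n$ do not affect $\psi(f_n+s(G_n\pm c_n)/r_n)$. On these events,
$$
\Gamma_n(\underline v_n)\le\tilde\Gamma_n(G_n-c_n),\qquad\Gamma_n(\overline v_n)\ge\tilde\Gamma_n(G_n+c_n).
$$
Let $\ell_n$ be given by (10) for $\tilde\Gamma_n$ and $\mu=0$. The interval then covers if $|\ell_n(G_n)|<c_n$. By (9), $\ell_n$ is 1-Lipschitz. Applying (11), (2) and (6) in turn bounds the noncoverage probability by
$$
P\{|\sup\nolimits_{S_n}G|>q_n-3\epsilon\}+o(1)\le\alpha+\epsilon+P\{\xi^2\le6\epsilon q_n\}+o(1).
$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 4.2.* Apply (3) at each $x$ after rescaling. The norm increases with the absolute value of each coordinate, and the coordinates are independent. Hence, for every $S\supseteq S_n$,
$$
\|\Psi_n(G)\|_p\le_{st}\lambda_{S_n}(G)\le_{st}\lambda_S(G). \tag{12}
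$$

Let $\Delta(\eta)=\sup_{S,t}P\{t-\eta\le\lambda_S(G)\le t\}$. As $S$ varies, the laws of the vectors $(|\sup_{S(x)}G|)_{x\in X}$ form a tight family. By (6), every weak limit point is a product of atomless laws, and under such a product the norm is atomless. A subsequence argument and Pólya's theorem give $\Delta(\eta)\to0$ as $\eta\to0$.

With $q_n=q(S_n,1-\alpha-\epsilon)$, Lemma A.3, (11) and (12) give
$$
P_n\{T_n>\hat c_n\}\le P\{\lambda_{S_n}(G)>q_n-3\epsilon\}+o(1)\le\alpha+\epsilon+\Delta(3\epsilon)+o(1).
$$
Thus $\mathrm{Sz}_p(G)\le\alpha$. When $f_n\equiv0$, we have $S_n=\operatorname{gr}A$ and $T_n\rightsquigarrow\lambda_{\operatorname{gr}A}(G)$, which is atomless. Lemma A.3 then shows that the rejection probability tends to $\alpha$. ∎

### A.3 Failure of size control

**Lemma A.4.** *Let $X$ be finite, and let $S\subseteq S'$ be finite sets with nonempty sections on which $G$ has positive variances. Then $c=q(S',1-\alpha)$ is positive, $P\{\lambda_{S'}(G)>c\}=\alpha$, and*
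$$
\mathrm{Sz}_p(G)\ge P\{\lambda_S(G)>c\}.
$$

*Proof.* Each of $\lambda_S(G)$ and $\lambda_{S'}(G)$ is an almost surely positive, positively homogeneous function of a standard normal vector. Conditioning on the direction of that vector shows that its distribution function is continuous and strictly increasing on $[0,\infty)$.

Let $f_n$ equal $0$ on $S$, $-a_n/4$ on $S'\setminus S$, and $-1$ elsewhere. Take $\hat f_n=f_n+G/r_n$ and $\hat s_n\equiv1$, and let $\mathbb G_n^*$ be an independent copy of $G$. Then $\hat S_n=S'$ with probability tending to one, so $\hat c_n\to c$ in probability. Meanwhile $T_n\rightsquigarrow\lambda_S(G)$. ∎

*Proof of Theorem 4.3.* For part 1, let $S'$ consist of two options with different variances, and let $S$ contain the one with larger variance. Apply (4) and Lemma A.4.

For part 2, suppose first that the cross-covariances are not all equal. Exchanging $x$ and $x'$ if necessary, there are coordinates $G_1,G_2$ at $x$ and $G_3$ at $x'$ with
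$$
0\le\operatorname{Cov}(G_1,G_3)<\operatorname{Cov}(G_2,G_3).
$$
The symmetry used for (4) gives
$$
P\{|\max(G_1,G_2)|\le c,\ |G_3|\le c\}=\tfrac12\sum_{i=1}^2P\{|G_i|\le c,\ |G_3|\le c\}.
$$
Let $\varphi_\rho$ be the standardized bivariate normal density with correlation $\rho$. By the identity $\partial_\rho\varphi_\rho=\partial_1\partial_2\varphi_\rho$ (Plackett, 1954), the mass of $[-y,y]\times[-y',y']$ has derivative $2\{\varphi_\rho(y,y')-\varphi_\rho(y,-y')\}$. This is positive for $0<\rho<1$. So the term with $i=1$ is strictly the smaller one, and Lemma A.4 applies with $S=\{1,3\}$ and $S'=\{1,2,3\}$.

Suppose next that all cross-covariances equal the same positive number. Choose $G_1,G_2$ at $x$ and $G_3,G_4$ at $x'$ with nondegenerate differences. Write
$$
(G_1,G_2)=(V+D,V-D),\qquad(G_3,G_4)=(\tilde V+\tilde D,\tilde V-\tilde D).
$$
The covariance conditions make $D$, $\tilde D$ and $(V,\tilde V)$ independent, with $\operatorname{Cov}(V,\tilde V)>0$. We have $P\{|y+|D||\le c\}=e(y)-o(y)$, where
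$$
e(y)=P\{|y+D|\le c\},\qquad o(y)=\tfrac12P\{|y-|D||\le c\}-\tfrac12P\{|y+|D||\le c\}.
$$
The function $e$ is even. The function $o$ is odd, and it is positive for $y>0$. Define $\tilde e$ and $\tilde o$ from $\tilde D$ in the same way. For $S=\{1,3\}$ and $S'=\{1,2,3,4\}$, symmetry removes the cross terms and leaves
$$
P\{\lambda_{S'}(G)\le c\}=P\{\lambda_S(G)\le c\}+E[o(V)\tilde o(\tilde V)].
$$
Given $|V|$ and $|\tilde V|$, their signs are more likely to agree than to differ. The last expectation is therefore positive, and Lemma A.4 applies. ∎

*Proof of Theorem 4.4.* *Part 1.* Let $W_n=\sup_{S_n}G$, and let $q_n$ be its $(1-\alpha-\epsilon)$-quantile. For $S\supseteq S_n$ we have $\lambda_S(G)\ge W_n$. Also $\|\Psi_n(G)\|_\infty\le\sup_{S_n}|G|$. Lemma A.3, (11) and the symmetry of $G$ give
$$
P_n\{T_n>\hat c_n\}\le2P\{W_n>q_n-3\epsilon\}+o(1).
$$
Let $\sigma^2>0$ be the infimum in the hypothesis, and put $t_0=\sigma z_{1-\alpha}/3>0$. Since $q_n\ge\sigma z_{1-\alpha-\epsilon}$, we have $q_n-3\epsilon\ge2t_0$ for small $\epsilon$.

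The distribution function of $W_n$ is log-concave, and at $t_0$ it is at least $\pi_0=P\{\|G\|_\infty\le t_0\}>0$. On $[2t_0,\infty)$ its logarithm, and hence the function itself, is therefore Lipschitz with constant $C=t_0^{-1}\log(1/\pi_0)$. The rejection probability is thus at most $2(\alpha+\epsilon+3C\epsilon)+o(1)$. Let $\epsilon\to0$.

*Part 2.* Fix $b>0$, let $X=A(x)=\{1,\dots,k\}$ with $k$ large, and put
$$
G(u,x)=\sqrt{1-\tau^2}\,\xi+\tau\xi_u,\qquad\tau=b/\sqrt{2\log k},
$$
where $\xi,\xi_1,\dots,\xi_k$ are independent standard normal variables. Let $S$ be the diagonal and let $S'=\operatorname{gr}A$. As $k\to\infty$, $\tau\max_u\xi_u\to b$ and $\tau\min_u\xi_u\to-b$ in probability. So $\lambda_S(G)\to|\xi|+b$ and $\lambda_{S'}(G)\to|\xi+b|$ in probability. As $b\to\infty$, the $(1-\alpha)$-quantile of $|\xi+b|$ is $b+z_{1-\alpha}+o(1)$. The bound in Lemma A.4 therefore approaches $P\{|\xi|>z_{1-\alpha}\}=2\alpha$.

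With one argument, take two options with standard deviations $1$ and $\tau$, and let $S$ contain the first. By (4), the critical value solves $\Phi(-c)+\Phi(-c/\tau)=\alpha$. It tends to $z_{1-\alpha}$ as $\tau\to0$, and the bound again approaches $2\alpha$.

*Part 3.* Let $S(x)=\{1\}$ and $S'(x)=\{1,2\}$. By (4) and the law of large numbers,
$$
\lambda_S(G)^p\to\sigma_1^pE|\xi|^p,\qquad\lambda_{S'}(G)^p\to\tfrac12(\sigma_1^p+\sigma_2^p)E|\xi|^p
$$
in probability. The first limit is larger, so the bound in Lemma A.4 tends to one. ∎

*Proof of Proposition 4.5.* Choose finite sets $D_1,D_2\subset(0,1)$ such that the sums $d_1+d_2$, with $d_i\in D_i$, are all distinct. Such sets can be made arbitrarily dense. Let $h_i:[0,1]\to[0,1]$ be smooth, vanish at $0$ and $1$, and equal one exactly on $D_i$. For large $n$,
$$
F_{in}(u)=u+a_nh_i(u)/4
$$
is a distribution function on $[0,1]$. The quantile transformation and Donsker's theorem give A1–A3 with $r_n=\sqrt n$ and
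$$
G(u,x)=\{B_1(u)+B_2(x-u)\}/s(u,x).
$$
Here $B_1,B_2$ are independent Brownian bridges, and $s$ is continuous and positive on the compact set $\operatorname{gr}A$.

Since $f_n-v_n\ge-a_n/2$, we have $S_n=\operatorname{gr}A$. Put $\Lambda=\lambda_{\operatorname{gr}A}(G)$. Its law has support $[0,\infty)$, because $\lambda_{\operatorname{gr}A}$ is continuous and positively homogeneous and the support of $G$ is a subspace. By Lemma A.3, $\hat c_n$ converges in probability to the $(1-\alpha)$-quantile $c$ of $\Lambda$. This quantile is positive because $\alpha<1/2$, and it does not depend on $D_1,D_2$.

At $x=d_1+d_2\in X$, the function $r_n(f_n-v_n)(\cdot,x)$ vanishes at $d_1$. It tends to $-\infty$ uniformly outside each neighborhood of $d_1$. By A1 and continuity of the paths of $G$,
$$
\liminf_nP_n\{T_n>\hat c_n\}\ge P\Big\{\max_{d_1+d_2\in X}|G(d_1,d_1+d_2)|>c\Big\}.
$$
As $D_1$ and $D_2$ become dense, the right side tends to $P\{\|G\|_\infty>c\}$. It remains to show that this probability exceeds $\alpha$.

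By log-concavity, $\|G\|_\infty$ has no atom at $c>0$. Since $\Lambda\le\|G\|_\infty$,
$$
P\{\|G\|_\infty>c\}\ge P\{\Lambda\ge c\}+P\{\Lambda<c<\|G\|_\infty\}.
$$
The first term is at least $\alpha$. For the second, consider the pair of paths $B_2=0$ and $B_1(u)=-Ru(1-u)$ with $R$ large. At this pair $\Lambda=0$, because $u=1$ belongs to every $A(x)$, while $\|G\|_\infty>c$. Both strict inequalities hold on a neighborhood of the pair, and that neighborhood has positive probability. ∎
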